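# A Short Proof of the Minimum Input Theorem for Data-driven Property Identification of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the problem of deciding whether an unknown, noiseless, discrete-time linear system has a given property, using one-step experiments whose initial states and controls are chosen freely in advance. Kang and You proved that the experiments settle the question for every system *if and only if* their span contains a minimum subspace determined by the property. We prove this theorem, for an arbitrary property, in a few lines and without auxiliary lemmas. The argument splits the difference of two indistinguishable systems into rank-one terms, each of which preserves the property. It also leads to a rank-one test for the minimum subspace, from which we recover the subspaces that Kang and You found for stabilizability, controllability and linearly constrained structures.

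*Key words:* Linear systems, data-driven analysis, property identification, sufficient richness, minimum input design.

## 1 Introduction

Many questions about a linear system have a yes-or-no answer, and it is natural to hope that they need fewer experiments than a full model does. Kang & You (2022) made this precise in their study of *property identification (ID)*. They call a collection of one-step experiments *sufficiently rich* if its outcome always decides the property. Their main theorem attaches to each property $\mathcal P$ a subspace $\mathcal L_{\mathcal P}$, and states that the sufficiently rich collections are exactly those whose span contains $\mathcal L_{\mathcal P}$. This paper addresses two questions about that theorem: (a) what is really needed to prove it, and (b) how $\mathcal L_{\mathcal P}$ can be read off from the property.

The original proof, which is the only one we know of, has four stages. Sufficient richness is first reduced to a one-sided condition (Lemma 1 there). It is then shown to depend only on the span of the input, and monotonically so (Lemma 2). Next, two sufficiently rich subspaces are shown to have a sufficiently rich intersection, by extending a basis in two ways and solving a matrix equation for an intermediate system (Lemma 3 and Appendix A). Finally, a minimum-dimension argument passes from two subspaces to all of them.

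Our proof replaces these stages by one decomposition. Each row of a matrix that vanishes on $\mathcal L_{\mathcal P}$ is a linear combination of rows that annihilate sufficiently rich inputs. The matrix is therefore a sum of rank-one terms, and adding any one of them to a system cannot change the property. Beyond the definitions, we use only the identity $(S^\perp)^\perp=\operatorname{span}S$ in a Euclidean space.

As for question (b), a vector $h$ is orthogonal to $\mathcal L_{\mathcal P}$ exactly when all perturbations of $[A,B]$ of the form $ch'$ preserve the property. This test gives short derivations of the explicit subspaces of Kang & You (2022). For linearly independent constraints with bounded non-empty value sets, it handles every Boolean combination that depends on all the constraints. This includes the arbitrarily bracketed unions and intersections for which they sketch a proof.

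The ingredients have precedents. The intermediate system in Lemma 3 of Kang & You (2022) is a two-step version of our chain of perturbations. Directions along which a set or function is invariant are classical in convex analysis, under the names lineality space and constancy space (Rockafellar 1970, Section 8). In regression, the central subspace is also defined as an intersection of sufficient subspaces, and its existence under convexity-type conditions rests on a similar chaining of moves (Cook 1998, Yin et al. 2008). Span conditions of the same kind appear in exact linear sketching of Boolean functions (see Kannan et al. 2016) and in data selection for linear programs (Bennouna et al. 2026). In control, the requirement that all data-consistent systems share a property is the informativity of van Waarde et al. (2020). Recent work adds prior knowledge, both for the analysis of given data (Zhang et al. 2026) and for input design aimed at parameter ID (Shakouri et al. 2026). None of these results is used in our proofs.

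Section 2 fixes the setting. Section 3 proves the theorem and derives the rank-one test. Section 4 applies the test to specific properties, and Section 5 concludes with a remark on prior knowledge.

## 2 Problem formulation

The unknown system is

$$x_{t+1}=A^*x_t+B^*u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$

A prime denotes transposition, $\operatorname{im}$ denotes the column space, and $e_i$ is the $i$-th standard unit vector of the appropriate dimension.

**Example 1.** Let $n=2$ and $m=1$, and suppose that we want to know whether $a^*_{11}+a^*_{12}=0$. Running (1) for one step from each of $x_0=e_1$ and $x_0=e_2$, with zero control, reveals $A^*$ and hence the answer. A single step from $x_0=e_1+e_2$ is also enough, because the first entry of $x_1$ is then $a^*_{11}+a^*_{12}$. Thus a minimum input need not be obtainable by deleting experiments from a larger one.

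### 2.1 Input sectional data and properties

We identify a system $(A,B)$ with the matrix $\Theta=[A,B]$ in $\Sigma=\mathbb R^{n\times(n+m)}$. Following Kang & You (2022), *input sectional data*, or an *input* for short, is a matrix

$$Z=\begin{bmatrix}X_-\\ U_-\end{bmatrix}\in\mathbb R^{(n+m)\times k}.$$

Each column lists the initial state and the control of one experiment. The system $\Theta$ responds with the next states $X_+=\Theta Z$.

A property $\mathcal P$ is given by the set $\Sigma_{\mathcal P}\subseteq\Sigma$ of systems that have it. This set is arbitrary, and $\chi:\Sigma\to\{0,1\}$ denotes its indicator function.

### 2.2 Sufficient richness

**Definition 1** (Kang & You 2022). An input $Z$ is *sufficiently rich* for $\mathcal P$ if, for every $\Theta\in\Sigma$, the set $\{\overline\Theta\in\Sigma\mid\overline\Theta Z=\Theta Z\}$ lies entirely in $\Sigma_{\mathcal P}$ or entirely in its complement.

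Writing $\overline\Theta=\Theta+\Delta$, the definition reads

$$\Delta Z=0\ \Longrightarrow\ \chi(\Theta+\Delta)=\chi(\Theta),\qquad\text{for all }\Theta,\Delta\in\Sigma. \tag{2}$$

For instance, $Z=I_{n+m}$ is sufficiently rich for every property. The objective is to describe all inputs that satisfy (2), and in particular those with the fewest columns.

## 3 Minimum input sectional data via rank-one perturbations

### 3.1 The minimum linear subspace

The following is Theorem 1 of Kang & You (2022).

**Theorem 1.** *Let $\mathcal P$ be any property of the system (1), and put*

$$\Pi_{\mathcal P}=\{\operatorname{im}W\mid W\text{ is sufficiently rich for }\mathcal P\},\qquad \mathcal L_{\mathcal P}=\bigcap_{\mathcal L\in\Pi_{\mathcal P}}\mathcal L. \tag{3}$$

*An input $Z$ is sufficiently rich for $\mathcal P$ if and only if $\operatorname{im}Z\supseteq\mathcal L_{\mathcal P}$.*

As they observe, this solves the design problem.

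**Corollary 1.** *A sufficiently rich input has at least $\dim\mathcal L_{\mathcal P}$ columns, and every basis of $\mathcal L_{\mathcal P}$ is a sufficiently rich input that attains this bound.*

### 3.2 Proof of Theorem 1

Necessity is immediate from (3). For sufficiency, let $\mathcal H=\bigcup_{\mathcal L\in\Pi_{\mathcal P}}\mathcal L^\perp$. This is the set of vectors $h$ such that $h'W=0$ for some sufficiently rich $W$. Then $\mathcal H^\perp=\bigcap_{\mathcal L\in\Pi_{\mathcal P}}\mathcal L=\mathcal L_{\mathcal P}$, and hence $\mathcal L_{\mathcal P}^\perp=\operatorname{span}\mathcal H$.

Suppose that $\operatorname{im}Z\supseteq\mathcal L_{\mathcal P}$ and $\Delta Z=0$. Every row of $\Delta$ is orthogonal to $\mathcal L_{\mathcal P}$, so it is a linear combination of finitely many vectors of $\mathcal H$. That is,

$$\Delta=c_1h_1'+\dots+c_rh_r',\qquad c_j\in\mathbb R^n,\quad h_j\in\mathcal H. \tag{4}$$

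Each term satisfies $c_jh_j'W_j=0$ for some sufficiently rich $W_j$. By (2) applied to $W_j$, adding this term to any system leaves $\chi$ unchanged. Adding the $r$ terms one after another gives $\chi(\Theta+\Delta)=\chi(\Theta)$ for every $\Theta$. Thus $Z$ satisfies (2). ∎

### 3.3 Constructing $\mathcal L_{\mathcal P}$ from the property

The proof of the main theorem is complete, and the rest of the paper concerns its consequences. The first is a description of $\mathcal L_{\mathcal P}$ that makes no reference to inputs.

**Proposition 1** (Rank-one test). *For any property $\mathcal P$, a vector $h\in\mathbb R^{n+m}$ belongs to $\mathcal L_{\mathcal P}^\perp$ if and only if*

$$\chi(\Theta+ch')=\chi(\Theta)\qquad\text{for all }\Theta\in\Sigma,\ c\in\mathbb R^n. \tag{5}$$

**Proof.** Take $Z$ with $\operatorname{im}Z=\{h\}^\perp$. The solutions of $\Delta Z=0$ are exactly the matrices $ch'$, so (5) says that $Z$ is sufficiently rich. By Theorem 1, this is equivalent to $\{h\}^\perp\supseteq\mathcal L_{\mathcal P}$. ∎

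## 4 Explicit minimum linear subspaces from the rank-one test

We now apply Proposition 1, first to stabilizability and controllability and then to structural properties. To show that $h\notin\mathcal L_{\mathcal P}^\perp$, it suffices to find two systems that differ by a matrix $ch'$, exactly one of which has the property.

### 4.1 Stabilizability and controllability

In this subsection $m\ge1$, and we write $h'=[a',b']$ with $a\in\mathbb R^n$ and $b\in\mathbb R^m$. A system is stabilizable if $A+BK$ has spectral radius less than one for some $K$. It is controllable if $\operatorname{im}[B,AB,\dots,A^{n-1}B]=\mathbb R^n$.

The next two statements are Theorems 2 and 3 of Kang & You (2022), where they are derived from the Hautus test and a rank criterion of van Waarde et al. (2020). Here the definitions suffice.

**Theorem 2** (Stabilizability). *If $\mathcal P$ is stabilizability, then $\mathcal L_{\mathcal P}=\mathbb R^{n+m}$.*

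**Proof.** Let $h\ne0$. Choose $K$ such that $v'=a'+b'K$ is nonzero: take $K=0$ if $a\ne0$, and $K=be_1'$ otherwise. Put $c=v/(v'v)$.

The system $\Theta=[-cv',0]$ has the eigenvalue $-1$ and a zero input matrix, so it is not stabilizable. The system $\Theta+ch'$ is stabilizable, since its closed-loop matrix under $K$ is $c(-v'+a'+b'K)=0$. Hence no nonzero $h$ satisfies (5). ∎

**Theorem 3** (Controllability). *If $\mathcal P$ is controllability and $m\ge1$, then $\mathcal L_{\mathcal P}=\operatorname{span}(e_2,\dots,e_{m+1})$ for $n=1$, and $\mathcal L_{\mathcal P}=\mathbb R^{n+m}$ for $n>1$.*

**Proof.** Let $h\neq0$. Choose a basis $q_1,\dots,q_n$ of $\mathbb R^n$, with $a'q_1=1$ if $a\ne0$. Define $A$ by $Aq_i=q_{i+1}$ for $i<n$ and $Aq_n=0$. Then $[A,B]$ is controllable whenever $\operatorname{im}B=\operatorname{span}(q_1)$.

**Case I:** $b\ne0$. The system $[A,q_1b']$ is controllable, and subtracting $q_1h'$ makes its input matrix zero. So (5) fails.

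**Case II:** $b=0$ and $n>1$. The system $[A,B]$ with $B=[q_1,0,\dots,0]$ is controllable. Subtracting $q_2h'$ gives $[A-q_2a',B]$, which is uncontrollable because $(A-q_2a')q_1=0$. So (5) fails.

**Case III:** $b=0$ and $n=1$. Controllability now means $B\ne0$, and adding $ch'$ does not alter $B$. So (5) holds.

Thus $\mathcal L_{\mathcal P}^\perp$ equals $\operatorname{span}(e_1)$ for $n=1$ and $\{0\}$ for $n>1$. ∎

### 4.2 Structure identification

Given matrices $G_1,\dots,G_\ell\in\mathbb R^{n\times(n+m)}$ and proper subsets $\mathcal S_1,\dots,\mathcal S_\ell$ of $\mathbb R$, define

$$g_i(\Theta)=\operatorname{tr}(G_i'\Theta),\qquad \Sigma_i=\{\Theta\mid g_i(\Theta)\in\mathcal S_i\},\qquad M=[G_1',\dots,G_\ell'].$$

Let $\chi_i$ be the indicator of $\Sigma_i$. We consider properties of the form

$$\chi=\varphi(\chi_1,\dots,\chi_\ell),\qquad\varphi:\{0,1\}^\ell\to\{0,1\}. \tag{6}$$

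The function $\varphi$ *depends on its $j$-th variable* if it takes different values at some two points that differ only in the $j$-th coordinate.

**Theorem 4.** *The property (6) has $\mathcal L_{\mathcal P}=\operatorname{im}M$ under either of the following conditions.*

*(a) $\Sigma_{\mathcal P}=\bigcap_{i=1}^\ell\Sigma_i$, and this set is non-empty.*

*(b) The matrices $G_i$ are linearly independent, the sets $\mathcal S_i$ are bounded and non-empty, and $\varphi$ depends on each of its variables.*

**Proof.** Fix $h$ and let $J=\{i\mid G_ih\ne0\}$. Then $h\perp\operatorname{im}M$ exactly when $J$ is empty. For all $\Theta$, $c$ and $t\in\mathbb R$,

$$g_i(\Theta+tch')=g_i(\Theta)+t\,c'G_ih. \tag{7}$$

If $J$ is empty, then (7) implies (5). By Proposition 1, it remains to show that (5) fails when $J$ is non-empty. Fix $j\in J$ and choose $c$ with $c'G_ih\ne0$ for all $i\in J$. This is possible because finitely many hyperplanes do not cover $\mathbb R^n$.

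(a) Take $\Theta\in\Sigma_{\mathcal P}$. By (7), $g_j(\Theta+tch')$ takes every real value as $t$ varies, including one outside $\mathcal S_j$. For that $t$ we have $\Theta+tch'\notin\Sigma_{\mathcal P}$.

(b) By linear independence, $(g_1,\dots,g_\ell)$ maps $\Sigma$ onto $\mathbb R^\ell$. Each $\mathcal S_i$ is non-empty and proper, so $(\chi_1,\dots,\chi_\ell)$ maps $\Sigma$ onto $\{0,1\}^\ell$. Since $\varphi$ depends on its $j$-th variable, there are systems $\Theta$ and $\overline\Theta$ with

$$\chi(\Theta)\ne\chi(\overline\Theta),\qquad\chi_i(\Theta)=\chi_i(\overline\Theta)\quad\text{for all }i\ne j.$$

Add $tch'$ to both systems, with $t$ large. For $i\in J$, (7) and the boundedness of $\mathcal S_i$ make $\chi_i$ zero at both. For $i\notin J$, the values of $\chi_i$ are unchanged and still agree. The two perturbed systems therefore have the same value of $\chi$, so the perturbation has changed $\chi$ at one of $\Theta$ and $\overline\Theta$. ∎

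Part (a) is Theorem 4 of Kang & You (2022). It covers zero patterns: taking each $G_i$ of the form $e_pe_q'$ and $\mathcal S_i=\{0\}$ shows that $\mathcal L_{\mathcal P}$ is spanned by those $e_q$ for which column $q$ of $[A,B]$ contains a prescribed zero. In Example 1 it gives $\mathcal L_{\mathcal P}=\operatorname{span}([1,1,0]')$.

**Remark 1.** Part (b) contains their Theorem 5 and their Remark 1, which concern expressions $\Sigma_1\odot\dots\odot\Sigma_\ell$ with each $\odot\in\{\cap,\cup\}$ and any bracketing. Such an expression depends on all its variables, by induction on $\ell$. Indeed, the outermost operator joins two subexpressions in disjoint sets of variables, and both are non-constant by the induction hypothesis. Fixing either one at $1$ for $\cap$, or at $0$ for $\cup$, leaves the other.

## 5 Conclusion and future works

The minimum input theorem for noiseless one-step experiments follows from the single decomposition (4), and the resulting rank-one test yields the explicit subspaces of Kang & You (2022). We close with two observations on the scope of the argument.

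- The proof needs the intermediate systems $\Theta+c_1h_1'+\dots+c_jh_j'$ to be admissible. If the system is known to lie in a set $\Sigma_0\subset\Sigma$, they may leave that set, and Kang & You (2022) give an example in which the theorem then fails. When $\Sigma_0$ is open and convex, smaller steps repair the argument (Appendix A). It would be interesting to characterize the sets $\Sigma_0$ on which the theorem holds for every property.

- Condition (2) treats $Z$ as fixed before any response is seen. With online design or trajectory data, $Z$ depends on the unknown system, and the present argument does not address these settings.

## Appendix A. Open convex prior knowledge

Call $Z$ *sufficiently rich on $\Sigma_0$* if the implication (2) holds whenever both $\Theta$ and $\Theta+\Delta$ belong to $\Sigma_0$. The hypothesis below parallels the convexity condition for central subspaces (Cook 1998).

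**Proposition 2.** *If $\Sigma_0\subseteq\Sigma$ is open and convex, then Theorem 1 remains true when sufficient richness is replaced throughout, including in (3), by sufficient richness on $\Sigma_0$.*

**Proof.** Necessity is again immediate. Let $\operatorname{im}Z\supseteq\mathcal L_{\mathcal P}$, $\Delta Z=0$ and $\Theta,\Theta+\Delta\in\Sigma_0$. The decomposition (4) is obtained as before.

The segment from $\Theta$ to $\Theta+\Delta$ is a compact subset of the open set $\Sigma_0$, so its $\varepsilon$-neighborhood lies in $\Sigma_0$ for some $\varepsilon>0$. Choose an integer $N>\varepsilon^{-1}\sum_j\|c_jh_j'\|$. Starting from $\Theta$, add $c_1h_1'/N,\dots,c_rh_r'/N$ in turn, and perform $N$ such rounds.

Each round starts on the segment and stays at distance less than $\varepsilon$ from its starting point, so all the systems visited lie in $\Sigma_0$. Each step annihilates an input that is sufficiently rich on $\Sigma_0$, and so preserves $\chi$. The last system visited is $\Theta+\Delta$. ∎
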